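# The Cost of Supporting All Correlations by Blending Pooling Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional arithmetic circuit with a single pooling geometry supports high separation ranks under some partitions of its input and only low ones under others. Cohen and Shashua suggested blending several geometries in order to widen this coverage. We determine the cost of complete coverage. Our networks have product pooling over disjoint receptive fields, no weight sharing, an even number $N$ of input patches, and a fixed number $M\ge2$ of representation channels.

We give a random blend of size $N^{1+o(1)}$, drawn without knowledge of the partition, that attains the maximal possible separation rank under any given partition with high probability. Combining copies yields a network of size $N^{2+o(1)}$ that is maximal under all partitions at once. For $M=2$ this matches the lower bound of Alon, Kumar and Volk up to a factor $N^{o(1)}$, and improves on the cubic construction of Raz and Yehudayoff. Consequently, full rank under all partitions cannot by itself imply a lower bound of $N^{2+\epsilon}$ for syntactically multilinear circuits.

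The construction pools receptive fields of unequal sizes, and we show that this is necessary. If pooled fields always have equal sizes, complete coverage requires size at least $N^{2.188}$ for large $N$.

## 1 Introduction

Choosing a pooling scheme for a convolutional network amounts to deciding which dependencies in the input will be cheap to represent. Cohen and Shashua (2017) made this precise for convolutional arithmetic circuits. They measured the dependency between two sides of an input partition by the separation rank. They showed that a deep network of polynomial size reaches exponential separation ranks under partitions that split many of its pooling windows, while under some other partitions it is confined to ranks linear in its width. Later work related these ranks to cuts in tensor networks (Levine et al., 2018) and characterized the data that suit a given geometry (Alexander et al., 2023).

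A single geometry thus requires knowing in advance which partitions matter. Cohen and Shashua close their paper by proposing to blend several geometries in the hidden layers, so that one network supports many kinds of correlation. Cohen et al. (2018) showed that mixing two geometries can be more efficient than using either alone. The proposal leads to a basic quantitative question: how large must a blend be in order to support the strongest possible correlation under *every* partition?

The same question has a history in algebraic complexity. A polynomial with maximal separation rank under all partitions is said to have *full rank*, and this property underlies the main lower bounds for multilinear computation (Raz, 2006). Raz and Yehudayoff (2008) constructed syntactically multilinear circuits of size $O(N^3)$ that have full rank. Raz et al. (2008) proved that size $\Omega(N^{4/3}/\log^2N)$ is necessary, and Alon et al. (2020) raised this to $\Omega(N^2/\log^2N)$. To our knowledge, the exponent has not previously been located more precisely than between $2$ and $3$.

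We show that the exponent is $2$. The heart of the result is a random blend of almost linear size that has maximal separation rank under any one partition with probability at least one half. With $k$ independent copies the failure probability drops to $2^{-k}$, so $N+1$ copies cover all partitions. The construction is probabilistic, and the networks have depth $O(\log^2N)$.

Our networks frequently pool a large receptive field with a much smaller one. In the deep network of Cohen and Shashua, by contrast, the fields entering a window have the same size. Our second result shows that any blend respecting this convention needs size $N^{\gamma-o(1)}$, where $\gamma=1+\frac34\log_23\approx2.1887$. The relative sizes of pooled fields therefore change the exponent.

Sec. 2 fixes notation and quotes the results we use. Sec. 3 defines blended networks. Sec. 4 states our results and explains the ideas behind them, and sec. 5 concludes. Proofs are in app. A.

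## 2 Preliminaries

Throughout, $N$ is even, logarithms and entropies are in base $2$, and $\lambda:=\log N$. For a tensor $\mathcal A$ of order $N$ and dimension $M$ in each mode, and a partition $(I,J)$ of $[N]$, the *matricization* $[\![\mathcal A]\!]_{I,J}$ is the arrangement of $\mathcal A$ as an $M^{|I|}$-by-$M^{|J|}$ matrix. Matricization turns tensor products into Kronecker products, under which ranks multiply.

We identify $(I,J)$ with the *coloring* $\chi$ that equals $1$ on $I$ and $-1$ on $J$, and write $\chi(X):=\sum_{i\in X}\chi(i)$. A set $X$ is *balanced* if $\chi(X)=0$. The coloring is balanced if $[N]$ is.

A *split* of $X$ is a pair of disjoint non-empty sets whose union is $X$. A *balanced tree for $X$* is a binary tree of balanced sets with root $X$, in which the children of each inner node form a split of it and all leaves have size two. A family of splits *contains* a tree if it includes all of the tree's splits.

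We use Hoeffding's inequality, including its version for sampling without replacement. We also use the local limit theorem for a sum of $n$ independent signs with means in $[-\frac12,\frac12]$. By this theorem every value has probability $O(n^{-1/2})$, and a value of the right parity within distance $1$ of the mean has probability $\Omega(n^{-1/2})$. Three further results are needed.

**Fact 1** (Alon et al., 2020). *Suppose the coefficient tensor of a multilinear polynomial in $N$ variables has matricization rank $2^{N/2}$ under every balanced partition. Then any syntactically multilinear circuit computing it has size $\Omega(N^2/\log^2N)$. (Such a circuit is one in which the two inputs of each product gate involve disjoint sets of variables.)*

**Fact 2** (Kane and Tao, 2017). *Let $p=\log_3(27/4)$, and let $f_1,f_2,f_3$ be non-negative functions on the subsets of $[N]$. Then*
$$\sum f_1(Y_1)f_2(Y_2)f_3(Y_3)\le\|f_1\|_p\|f_2\|_p\|f_3\|_p,$$
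*where the sum is over ordered partitions $(Y_1,Y_2,Y_3)$ of $[N]$ and the norms use counting measure.*

**Fact 3** (Goldberg and West, 1985). *A row of beads of $k$ types, with an even number of each type, can be cut in at most $k$ places so that the pieces can be divided into two groups, each holding half of every type.*

## 3 Blended convolutional arithmetic circuits

An input consists of patches $\mathbf x_1,\ldots,\mathbf x_N$. We fix $M\ge2$ linearly independent, square-integrable representation functions $f_1,\ldots,f_M$. A *blended network* is an acyclic graph of units, each with a receptive field $X\subseteq[N]$. There are three kinds of units:

- A *representation unit* computes some $f_d(\mathbf x_i)$ and has field $\{i\}$.
- A *conv unit* computes a weighted sum of units that all have the same field, and inherits that field.
- A *pooling unit* multiplies two units with disjoint fields, and its field is their union.

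The output unit has field $[N]$. The weights are free parameters, so there is no weight sharing. The *size* of the network is its number of wires.

Larger pooling windows are obtained by composing pooling units. If all fields come from a single tree, we recover the convolutional arithmetic circuits of Cohen et al. (2016). Blending occurs when a conv unit sums units that reached the same field through different splits, as in the mixed decompositions of Cohen et al. (2018).

We call a network *uniform* if the two inputs of each pooling unit have fields of equal size. The deep network of Cohen and Shashua (2017) is uniform, and so is any blend of such networks.

The output of a blended network has the form
$$h(\mathbf x_1,\ldots,\mathbf x_N)=\sum_{d_1,\ldots,d_N=1}^M\mathcal A_{d_1\ldots d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).$$
Its *separation rank* $sep(h;I,J)$ is the least number of terms in an expression of $h$ as a sum of products of a square-integrable function of the patches in $I$ and one of the patches in $J$. By claim 1 of Cohen and Shashua (2017), whose proof uses only the above form,
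$$sep(h;I,J)=\operatorname{rank}[\![\mathcal A]\!]_{I,J}\le M^{\min\{|I|,|J|\}}.\tag{1}$$

We say that a network *saturates* $(I,J)$ if the bound in eq. 1 is attained for some setting of the weights. The minors of the matricization are polynomials in the weights, so the bound is then attained for almost all settings. In particular, almost every setting attains it under all saturated partitions simultaneously.

It suffices to consider balanced partitions. Indeed, if $I\subseteq I'$ with $|I'|=N/2$, a linear dependence among the rows of $[\![\mathcal A]\!]_{I,J}$ gives one among the rows of $[\![\mathcal A]\!]_{I',[N]\setminus I'}$.

## 4 Correlation analysis

Sec. 4.1 reduces saturation to a question about trees of sets. Sec. 4.2 answers this question for general blends, and sec. 4.3 treats uniform ones.

### 4.1 From separation rank to balanced trees

The following two claims adapt arguments of Raz (2006), Raz and Yehudayoff (2008) and Raz et al. (2008).

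**Claim 1.** *For every family $\mathcal G$ of splits and every $d\ge1$, there is a blended network of size $O((M+d)(|\mathcal G|+1))$ and depth $O(d)$ with the following property. It saturates every balanced coloring under which $\mathcal G$ contains a balanced tree for $[N]$ of height at most $d$.*

*Proof.* See app. A.1. ∎

**Claim 2.** *Suppose a blended network of size $S$ saturates a balanced coloring $\chi$. Then the splits of its pooling units contain a binary tree with root $[N]$ and singleton leaves, in which every node $X$ satisfies $|\chi(X)|\le\log_MS$.*

*Proof.* See app. A.2. ∎

Under a typical balanced coloring, a fixed set of size $N/2$ has imbalance of order $\sqrt N$. By claim 2, a uniform network with a single geometry therefore needs size $M^{\Omega(\sqrt N)}$ to saturate a typical partition.

### 4.2 General blends

**Theorem 1.** *For every even $N$, every $M\ge2$ and every integer $k\ge1$, there is a distribution over blended networks of depth $O(\log^2N)$ and size at most*
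$$k\cdot M\cdot N\cdot2^{O(\log^{0.96}N)},$$
*under which each fixed partition of $[N]$ is saturated with probability at least $1-2^{-k}$. In particular, some blended network of size $M\cdot N^{2+o(1)}$ saturates all partitions.*

*Proof.* See app. A.3. ∎

**Corollary 1.** *For $M=2$, the least size of a blended network that saturates all partitions is $N^{2+o(1)}$. The least size of a syntactically multilinear circuit over $\mathbb R$ that computes a full rank polynomial in $N$ variables is also $N^{2+o(1)}$.*

*Proof.* Replace $f_1(\mathbf x_i)$ by $1$ and $f_2(\mathbf x_i)$ by a variable $x_i$. This turns a blended network into a syntactically multilinear circuit of proportional size with the same coefficient tensor. Theorem 1 now gives both upper bounds, and fact 1 gives both lower bounds. ∎

We describe the idea behind theorem 1. A random subset of size $n$ has imbalance about $\sqrt n$, so balancing it takes a choice among about $\sqrt n$ corrections. A set in the middle of a tree typically carries two corrections, as an interval has two endpoints. Splitting it introduces a third, which leads to $n^{3/2}$ possible splits.

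To avoid the third factor, we write each correction as a sequence of digits, with the less significant digits implemented by smaller sets of patches. Before splitting a set, we merge its two corrections into one, starting from the least significant digit. Each merging step peels off a small balanced piece. The digits above the current position then have two old values and no new one, while the digits below it have one old value and one new one. Every step is thus described by about two corrections, and has only $n^{1+o(1)}$ variants.

A second difficulty is that sets deep in the tree must not depend on all the choices made above them. We ensure this by letting each choice affect only a small fraction of the descendants.

The last step, passing from one partition to all of them by repetition, is standard. It is used for branching programs by Fabris et al. (2026), where chains of sets take the place of our trees. Full rank for branching programs is also the subject of arXiv:2612.30968.

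### 4.3 Uniform blends

In a uniform network all fields have sizes that are powers of two, so we take $N$ to be a power of two. Complete coverage is still possible at polynomial cost.

**Claim 3.** *Some uniform blended network of size $M\cdot N^{O(1)}$ saturates all partitions.*

*Proof.* See app. A.4. ∎

The exponent, however, exceeds $2$.

**Theorem 2.** *Let $\gamma=1+\frac34\log_23>2.188$. For every $M\ge2$, a uniform blended network that saturates all balanced partitions has size at least $N^{\gamma-o(1)}$.*

*Proof.* See app. A.5. ∎

The proof follows a random path down the trees given by claim 2, and asks how much a deep node reveals about an ancestor. If it reveals a lot, the network has many distinct fields. If it reveals little, we can bias the coloring so that balancing becomes harder and each field needs many splits. These two costs multiply to $N^2$. Fact 2 supplies a further polynomial factor, because a small family of sets cannot have many splits among its own members.

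## 5 Discussion

Blending removes the restrictions that a single geometry places on separation ranks, and it does so cheaply. Almost linear size handles any given partition with high probability, and almost quadratic size handles all of them. For $M=2$ the quadratic exponent is optimal, and it cannot be reached by pooling only fields of equal size.

For algebraic complexity, corollary 1 shows that the bound of Alon et al. (2020) is, up to a factor $N^{o(1)}$, everything that full rank implies about circuit size. A lower bound of $N^{2+\epsilon}$ for general syntactically multilinear circuits will need another property of the polynomial.

Our results concern exact separation ranks in networks with product pooling. They do not address approximation or training. The construction does not share weights, and its $o(1)$ term decays too slowly for direct practical use. Natural next questions are whether it can be made deterministic, whether the factor $N^{o(1)}$ can be made polylogarithmic, and what the exact exponent is for uniform blends.

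## A Deferred proofs

### A.1 Proof of claim 1

Consider $[N]$ together with all sets that occur in $\mathcal G$, as parts of splits or as their unions. For each such set of size two, put
$$u^0_{\{i,j\}}=\sum_{e=1}^Mw_e\,f_e(\mathbf x_i)f_e(\mathbf x_j).$$
For each such set $X$ and each $l=1,\ldots,d$, put
$$u^l_X=w\,u^{l-1}_X+\sum_{(Y,Z)\in\mathcal G,\ Y\cup Z=X}w_{Y,Z}\,u^{l-1}_Yu^{l-1}_Z.$$
Every occurrence of a weight is a separate parameter, and terms with undefined units are omitted. The output is $u^d_{[N]}$. The size and depth are as claimed.

Given a balanced tree of height at most $d$, weights in $\{0,1\}$ make the output equal to the product of $\sum_ef_e(\mathbf x_i)f_e(\mathbf x_j)$ over the leaves $\{i,j\}$. Each leaf has one patch of each color. The matricization is therefore a permutation matrix of order $M^{N/2}$. ∎

### A.2 Proof of claim 2

We may assume that every unit other than the output has an outgoing wire, so there are at most $S$ such units.

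Let $u$ be a unit with field $X$. Every unit that depends on $u$ has a field containing $X$, so no pooling unit has two inputs that depend on $u$. Replacing $u$ by zero thus changes the output tensor by the product of a tensor on $X$ and a tensor on $[N]\setminus X$. The matricization of this product has rank at most
$$M^{(|X|-|\chi(X)|)/2}\cdot M^{(N-|X|-|\chi(X)|)/2}=M^{N/2-|\chi(X)|}.$$

Fix weights that attain rank $M^{N/2}$. One at a time, replace by zero all units with $|\chi(X)|>\log_MS$. The total change has rank less than $M^{N/2}$, so the output remains non-zero. Now descend from the output, following one non-zero input at each conv unit and both inputs at each pooling unit. This traces the required tree. ∎

### A.3 Proof of theorem 1

We construct a random family $\mathcal G$ of splits, with a distribution that does not depend on the coloring, such that:

- **(P1)** $\mathbb E|\mathcal G|\le N\cdot2^{O(\lambda^{0.96})}$.
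- **(P2)** For each balanced coloring, with probability at least $3/4$, $\mathcal G$ contains a balanced tree for $[N]$ of height $O(\lambda^2)$.

This suffices. Discard $\mathcal G$ if its size exceeds four times its mean, which leaves success probability at least $1/2$. Take the union of $k$ independent copies and apply claim 1. For $k=N+1$, a union bound covers all partitions.

#### Small sets

**Lemma 1.** *For every set $X$ of even size $s$ there is a family of $2^{O(\log^2s)}$ splits that contains a balanced tree for $X$, of height $O(\log s)$, whenever $\chi(X)=0$.*

*Proof.* For $s\ge4$, arrange $X$ on a circle and consider the $s$ arcs of length $2\lfloor s/4\rfloor$. Their sums are even and average to zero, and neighboring arcs have sums differing by at most $2$. Hence some arc is balanced. Include all $s$ splits into an arc and its complement, and recurse on the parts. These have even sizes at most $2s/3$. ∎

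Lemma 1 settles bounded $N$, so from now on $N$ is sufficiently large.

#### Parameters and frames

Let $m$ be the power of $16$ in $[\lambda^{1/2},16\lambda^{1/2})$, and set
$$b=4^{\lceil\lambda^{1/8}\rceil},\qquad z=\lambda^{1/40},\qquad B=\lceil b\,e^{z^3}\rceil,\qquad\delta=m^{-1/6},\qquad T=\lceil\lambda^{0.955}\rceil.$$
Note that $B=b^{1+o(1)}$ and $z^2\delta=o(1)$. Let $r$ be the least integer with $m^{3r/2}\ge b^8$, so $r\le\lambda^{1/8}$. Define the integers
$$\ell(n)=\lfloor\log_{b^2}n\rfloor-2,\qquad g_0=\tfrac32\log b,\qquad g_c=\tfrac{5c}4\log m\quad(c\in[r]).$$

A *slot* is a set $W$, its *support*, together with a list of subsets of $W$, its *options*. The *mirror* of a slot has the same support and the complementary options. A slot and its mirror are always used with corresponding options, so that they divide $W$ between them. There are two kinds of slots:

- A *fine slot of level $i\ge1$* has $|W|=b^{2i}$ and $B$ options.
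- A *coarse slot* has two options.

A *frame* consists of a set $C$, its *core*, and slots whose supports are disjoint from each other and from $C$. An *instance* of the frame is the union of $C$ with one chosen option from each slot. To *absorb* a slot is to replace the frame by one copy per option, in which the slot is deleted and that option is added to the core.

A fine slot is *active* if its level is at most $\ell(|C|)$. All other slots are *passive*. Passive slots are grouped into *cohorts*, and each cohort has a countdown. A frame is *terminal* if $|C|<b^{20}$.

#### Expanding a frame

Let $F$ be a non-terminal frame, and write $n=|C|$ and $\ell=\ell(n)$. Its *expansion* is the following random procedure.

**Drawing.** Draw, uniformly at random, these pairwise disjoint subsets of $C$:

- $W_{j,i}$ of size $b^{2i}$, for $j\in[\ell]$ and $i\in[j+1]$;
- $W_{0,i}$ of size $b^{2i}$, for $i\in[\ell]$;
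- for each *class* $c\in[r]$, $m$ sets of size $n_c:=\lfloor nm^{-3c/2}\rfloor$.

Since $b^{2\ell+2}\le n/b^2$, their total size is at most $3nm^{-1/2}$. Turn each $W_{j,i}$, including $j=0$, into a fine slot $\sigma_{j,i}$ whose options are independent uniform subsets. Turn each set $W$ of a class into a coarse slot whose options are a uniform subset of $W$ and its complement.

If some option of some $\sigma_{j,j+1}$ with $j\ge1$ has size outside $[b^{2j+2}/3,\,2b^{2j+2}/3]$, the expansion is *void* and produces nothing.

**Peeling.** For $j=1,\ldots,\ell$ in turn, split the current frame into a *piece* and a *remainder*.

- The piece receives all fine slots of level at most $j$, and the new slots $\sigma_{j,1},\ldots,\sigma_{j,j+1}$.
- The remainder loses the supports of the new slots from its core and receives their mirrors. It keeps all other slots and becomes the current frame.

In the piece, absorb $\sigma_{j,j+1}$. The resulting $B$ frames are children of $F$.

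**Halving.** Pair up the elements of $C$ that were not drawn. Send the two members of each pair to sides $0$ and $1$ in random order, and send an unpaired element to a random side. This gives cores $C_0$ and $C_1$. Divide the slots of each cohort of $F$ between the sides in the same way. All these choices are independent.

Side $0$ also receives the mirrors left by peeling step $\ell$, the slots $\sigma_{0,i}$, and the new coarse slots. Side $1$ receives the mirrors of the $\sigma_{0,i}$ and of the new coarse slots.

On each side, decrease the countdown of each inherited cohort by one, and absorb its slots if the countdown reaches zero. The new coarse slots of class $c$ form a cohort with countdown $g_c$. The resulting frames are the remaining children of $F$.

Finally, in every child, each passive fine slot that is not yet in a cohort becomes a cohort by itself, with countdown $g_0$.

The expansion *records* all splits that arise in its $\ell$ peeling steps and its halving step, over all choices of options. A terminal frame records the family of lemma 1 for each of its instances of even size.

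We grow a tree of frames from the frame with core $[N]$ and no slots. Every non-terminal frame is expanded with fresh randomness. It also receives a *duplicate* of itself as an extra child, provided that fewer than $T$ duplications occur on the path leading to it. The family $\mathcal G$ consists of all recorded splits.

#### Structure of the frames

**Lemma 2.** *Every frame in the tree, with core of size $n$, satisfies the following.*

1. *It has at most two active slots of each level, at most $6g_0$ passive fine slots, and at most $3rm$ coarse slots.*
2. *The supports of its slots have total size at most $\delta n$.*
3. *Its children by halving have cores of size between $2^{-1.01}n$ and $(\frac12+\delta)n$. Its children by peeling have non-empty cores of size at most $n/b^2$.*

*Proof.* We use induction down the tree. Item 3 follows from item 2 and the sizes of the drawn sets. Cores therefore shrink, and passive slots stay passive.

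For item 1, consider a child from peeling step $j$. It has two slots of each level below $j$ and at most four of level $j$. Its core size $n'$ satisfies $\ell(n')=j-2$, so at most six slots become passive. In a child by halving, the slots outside cohorts are at most two of each level up to $\ell$, and at most one of level $\ell+1$. Here $\ell(n')\ge\ell-1$, so at most three become passive. In both cases the newly passive fine slots have supports of size at most $3n'/b^2$.

A passive fine slot lasts for $g_0$ halvings, which gives the bound $6g_0$. A class-$c$ cohort that has been divided $a$ times has at most $\max\{1,m2^{-a}\}$ slots in any one frame. Summing over $a<g_c$ and over $c$ gives at most $\sum_c(2m+g_c)\le3rm$ coarse slots.

For item 2, a class-$c$ cohort that has been divided $a<g_c$ times was drawn from a core of size at most $2^{1.01(a+1)}n$. Its supports therefore have total size at most
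$$\max\{1,m2^{-a}\}\cdot2^{1.01(a+1)}nm^{-3c/2}\le3nm^{-c/5}.$$
The sum over $a$ and $c$ is $O(nm^{-1/5}\log m)$. Each passive fine slot has support of size at most $3\cdot2^{1.01g_0}n/b^2\le nb^{-0.4}$. The active supports have total size at most $4n/b^4$. Altogether this is at most $\delta n$. ∎

By item 3, any path in the tree involves at most $2\lambda$ expansions.

#### Proof of (P1)

We first count the splits recorded by one frame. The split in peeling step $j$ is determined by the options of the passive slots of $F$ and by those of:

- the original active slots of levels $j,\ldots,\ell$, of which there are at most $2(\ell-j+1)$;
- the $j$ slots drawn for step $j-1$, if $j>1$;
- the $j+1$ slots drawn for step $j$.

All earlier slots have left with earlier pieces, so their options play no role. The list has at most $2\ell+3$ slots. The halving split is likewise determined by $2\ell+1$ fine slots, the passive slots of $F$, and $rm$ new coarse slots.

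Since $b^{2\ell}\le n$ and $2\ell\le\lambda^{7/8}$, the number of recorded splits is at most
$$(\ell+1)\,B^{2\ell+3+6g_0}\,2^{4rm}\le n\cdot2^{O(\lambda^{0.95})}.\tag{2}$$
A terminal frame has $2^{O(\lambda^{5/8})}$ instances, each of size at most $2b^{20}$. By lemma 1, the right-hand side of eq. 2 bounds its splits as well.

It remains to bound the total size of all cores. To a cohort with $s$ slots in the frame, $o$ options per slot and countdown $t$, assign the factor $1+(o-1)s2^{-t}$. Define $w(F)$ as $|C|$ times the product of these factors, so $w(F)\ge|C|$.

Fix one side of the halving. An inherited cohort has on average $s/2$ slots on that side, and its countdown becomes $t-1$. Its expected factor is therefore unchanged. If its countdown reaches zero then it has at most one slot on that side, and its factor is exactly the number of copies created by absorbing it. Different cohorts are divided independently. The new cohorts of any child contribute a factor of at most
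$$(1+Bb^{-3/2})^6\prod_{c\ge1}\big(1+m^{1-5c/4}\big)\le1+\delta.$$
The children by peeling have total weight at most $\ell B(1+\delta)n/b^2\le\delta\,w(F)$. The expected total weight of the children produced by the expansion is thus at most
$$\Big(2\big(\tfrac12+\delta\big)(1+\delta)+\delta\Big)w(F)\le(1+5\delta)\,w(F).$$

A duplicate has the same weight as its parent. Summing over the ways to interleave $h$ expansions with $t$ duplications gives
$$\mathbb E\sum_Fw(F)\le N\sum_{h\le2\lambda}\ \sum_{t\le T}\binom{h+t}t(1+5\delta)^h\le N\cdot2^{O(\lambda^{0.96})}.$$
Together with eq. 2, this proves (P1).

#### Proof of (P2)

Fix a balanced coloring $\chi$. Call an instance *good* if it is balanced and each of its chosen options $O$, in a slot with support $W$, satisfies $|\chi(O)|\le2z\sqrt{|W|}$.

**Lemma 3.** *Let $X$ be a good instance of a non-terminal frame. With probability at least $1-e^{-z^2/3}$ over the expansion, $\ell+1$ recorded splits divide $X$ into good instances of children, and all sets in these splits are balanced.*

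*Proof.* We impose at most $\lambda^3$ conditions. Each fails with probability at most $e^{-0.4z^2}$, and the lemma follows by a union bound. The first condition is that the expansion is not void, which holds with this probability by Hoeffding's inequality.

*Drawn sets.* Since $X$ is balanced, $-\chi(C)$ is the sum of $\chi$ over the chosen options. Lemma 2 and the Cauchy–Schwarz inequality give
$$|\chi(C)|\le2z\big(\sqrt{4rm\cdot\delta n}+4b^\ell\big)\le\lambda^{0.34}\sqrt n.$$
Each drawn set has $|W|\le nm^{-3/2}$, and $m^{3/4}\ge\lambda^{0.375}$. Hence $|\mathbb E\chi(W)|\le\sqrt{|W|}$. By Hoeffding's inequality we may require $|\chi(W)|\le z\sqrt{|W|}$ for all drawn sets.

For a uniform subset $O$ of $W$, the quantity $\chi(O)-\chi(W)/2$ is half a sum of $|W|$ independent uniform signs, whatever the colors in $W$ are.

*Using one fine slot.* Consider a new slot of level $i$. Let $x$ be an integer with $|x|\le b^i$, determined before the options of this slot are revealed. There are at least $b^{i-1}$ integers $y$ with $|x+y|<b^{i-1}$, and each lies within $zb^i$ of $\chi(W)/2$. By Stirling's formula, a random option has $\chi(O)=y$ with probability at least $e^{-3z^2}/b^i$. So except with probability $\exp(-Be^{-3z^2}/b)$, some option satisfies
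$$|x+\chi(O)|<b^{i-1}.$$
This option and its complement both obey the bound required of a good instance. Using new slots of levels $i,i-1,\ldots,1$ in turn therefore brings any integer imbalance of magnitude at most $b^i$ to exactly zero.

*Peeling.* In step $j$, the previously chosen options that move to the piece have total imbalance at most $3\sum_{i\le j}2zb^i\le b^{j+1}$. We balance the piece using $\sigma_{j,j+1},\ldots,\sigma_{j,1}$. The remainder is then balanced as well.

*Halving.* Let $x_0$ be the sum of $\chi$ over $C_0$ and over the previously chosen options that go to side $0$, plus half the sum of $\chi$ over the new coarse supports. The set being halved is balanced, so $2x_0$ is the sum of two terms.

The first term is the difference between sides $0$ and $1$ over the core elements and the inherited cohorts. It is a sum of independent uniform signs whose squared coefficients add up to at most $2n+8z^2\delta n\le3n$. We require it to be at most $2z\sqrt n$ in magnitude. The second term comes from the mirrors of step $\ell$ and the supports $W_{0,i}$, and has magnitude at most $8zb^{\ell+1}\le\sqrt n$. Thus $|x_0|\le2z\sqrt n$.

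Choosing an option in a new coarse slot changes this running value by $\pm d_W$, where $d_W$ is half a sum of $|W|$ uniform signs. These variables are independent, and $|d_W|\ge\sqrt{|W|}/10$ with probability at least $1/2$. We may therefore require, for every class $c$,
$$\max_W|d_W|\le z\sqrt{n_c},\qquad\sum_W|d_W|\ge\frac{m\sqrt{n_c}}{40}\ge2z\sqrt{n_{c-1}},$$
where $W$ ranges over the class and $n_0=n$.

Process the classes in order, always choosing the change whose sign opposes the running value. Within class $c$ the value reaches or crosses zero, and from then on its magnitude is at most $z\sqrt{n_c}$. All options used satisfy $|\chi(O)|\le|\chi(W)|/2+|d_W|\le2z\sqrt{|W|}$.

After class $r$, the running value is the imbalance of side $0$ without the slots $\sigma_{0,i}$. Since $n<b^{2\ell+6}$, its magnitude is at most $z\sqrt n/b^4\le b^\ell$. We cancel it using $\sigma_{0,\ell},\ldots,\sigma_{0,1}$, and both sides are then balanced.

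Each resulting set is a good instance of the child that corresponds to the options chosen in the absorbed slots. ∎

Start with the good instance $[N]$ of the root frame. At a non-terminal frame, apply lemma 3. If it succeeds, continue with the resulting instances of the children. If it fails, continue with the same instance in the duplicate. At a terminal frame, finish using lemma 1. If this process ends, it yields a balanced tree of height $O(\lambda^2)$.

The process gets stuck only when an expansion fails after $T$ duplications. A successful expansion preserves the total size of the sets, and each expansion fails with conditional probability at most $e^{-z^2/3}$. The expected total size of the stuck sets is therefore at most
$$N\sum_{h\le2\lambda}\binom{h+T}Te^{-Tz^2/3}\le3\lambda N\big(3\lambda e^{-z^2/3}\big)^T=o(1),$$
because $Tz^2\ge\lambda^{1.005}$. Stuck sets are non-empty, so with probability $1-o(1)$ there are none. This proves (P2) and the theorem. ∎

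### A.4 Proof of claim 3

Let $\mathcal G$ consist of all splits into two sets of equal size, each a union of at most six intervals of $[N]$. Then $|\mathcal G|=N^{O(1)}$.

Let $X$ be a balanced union of at most six intervals, whose size is a power of two and at least four. Mark the first element of each interval. Then mark at most one more element of each color, so that each color has an even number of marked elements. Classifying elements by color and by mark gives four types, each with an even count.

Apply fact 3 to $X$ in increasing order. The two groups are balanced and equal in size, and each has at most four marked elements. After merging adjacent pieces of the same group, each group has at most two pieces that begin at a cut. Each group is therefore a union of at most six intervals.

By recursion, $\mathcal G$ contains a balanced tree for $[N]$ under every balanced coloring. The network of claim 1 built from $\mathcal G$ is uniform. ∎

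### A.5 Proof of theorem 2

Let $S$ be the size of the network. We may assume $S\le N^3$. For each balanced $\chi$, fix a tree $\mathcal T(\chi)$ as in claim 2. By uniformity, its nodes at depth $h$ have size $N/2^h$. All its nodes satisfy $|\chi(X)|\le3\lambda$.

Fix a large integer $K$, put $t=K^2+K$, and let $N\to\infty$.

#### A distribution over colorings

We bias the coloring by a random combination of indicator vectors of fields. A similar device is used by Klein (2023) for slicing the hypercube.

For a distribution $q$ over subsets of size $N/2^t$, let $\Sigma_q=\mathbb E_{Y\sim q}[\mathbf 1_Y\mathbf 1_Y^\top]$. Draw a Gaussian vector $\xi\sim\mathcal N(0,\Sigma_q)$, and let $\mu_i$ be $\xi_i/\lambda$ truncated to $[-\frac12,\frac12]$. Then draw independent signs $\chi(i)$ with means $\mu_i$. Denote the law of $\chi$ by $\nu_q$.

Each $\xi_i$ has variance at most $1$, so truncation occurs with probability $e^{-\Omega(\lambda^2)}$. The sum $\sum_i\xi_i$ has variance at most $N^2$, so $|\sum_i\mu_i|\le1$ with probability $\Omega(1/N)$. By the local limit theorem,
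$$\nu_q(\chi\text{ is balanced})\ge N^{-2}.\tag{3}$$

Map $q$ to the law of a uniformly random depth-$t$ node of $\mathcal T(\chi)$, where $\chi\sim\nu_q$ is conditioned on being balanced. This is a continuous map from a simplex to itself. By Brouwer's theorem it has a fixed point, which we take as $q$ from now on.

For each $h<t$, consider the joint law of a uniformly random depth-$h$ node of $\mathcal T(\chi)$ and a uniformly random child of it. Let $X_0\supset X_1\supset\cdots\supset X_t$ be the Markov chain whose consecutive pairs have these laws. Then $X_t\sim q$. Define
$$\eta_h=H(X_{h+1}\mid X_h),\qquad\iota_h=I(X_h;X_t),$$
where $I(\cdot\,;\cdot)$ is mutual information. Each value of $(X_h,X_{h+1})$ comes from a wire of the network, so
$$H(X_h)+\eta_h\le\log S\le3\lambda.\tag{4}$$
The sequence $\iota_h$ is non-decreasing and lies in $[0,3\lambda]$.

#### Balancing requires many splits

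We show that for $1\le s\le t$,
$$\sum_{h<s}2^{h-s}\eta_h\ \ge\ \max\Big\{\frac\lambda2,\ \lambda-\frac{\iota_s}2\Big\}-2^{1-s}\lambda-O_K(\log\lambda).\tag{5}$$

For a value $X$ of $X_s$, put
$$\rho_X(Y)=\log\frac{\Pr[X_t=Y\mid X_s=X]}{q(Y)},\qquad D_X=\mathbb E[\rho_X(X_t)\mid X_s=X].$$
Then $D_X\ge0$ and $\mathbb E D_{X_s}=\iota_s$. The negative part of $\rho_X$ has conditional mean at most $1$, because $x\log(1/x)\le1$ on $[0,1]$. By Markov's inequality, the event $\rho_X(X_t)\le D_X+2$ has conditional probability at least $1/(D_X+2)$. Define
$$u_X=\mathbb E\big[\mathbf 1_{X_t}\cdot\mathbb 1\{\rho_X(X_t)\le D_X+2\}\ \big|\ X_s=X\big].$$
This vector is supported on $X$, and its entries sum to at least $2^{-t}N/(D_X+2)$. On the event in question, $q(Y)\ge2^{-D_X-2}\Pr[X_t=Y\mid X_s=X]$. Jensen's inequality then gives
$$\Sigma_q\succeq2^{-D_X-2}\,u_Xu_X^\top.$$

Let $\mathcal P$ be any partition of $[N]$ into $2^s$ values of $X_s$. Averaging the last inequality over $X\in\mathcal P$ shows that we may write
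$$\xi=\xi'+\sum_{X\in\mathcal P}2^{-(s+D_X+2)/2}\,\zeta_X\,u_X,$$
where $\xi'$ and the standard Gaussians $\zeta_X$ are independent. Given $\xi'$, the sums $\xi(X):=\sum_{i\in X}\xi_i$ are independent Gaussians, with standard deviations $\Omega_K\big(2^{-D_X/2}N/(D_X+2)\big)$. Hence
$$\Pr\big[\,|\xi(X)|\le\lambda^2\sqrt N\text{ for all }X\in\mathcal P\,\big]\le\lambda^{O_K(1)}\prod_{X\in\mathcal P}\min\big\{1,\ 2^{D_X/2}N^{-1/2}\big\}.$$

Given $\mu$, the sums $\chi(X)$ are independent, and each has magnitude at most $3\lambda$ with probability $O_K(\lambda/\sqrt N)$. If no truncation occurs and $|\xi(X)|>\lambda^2\sqrt N$, Hoeffding's inequality lowers this probability to $e^{-\Omega(\lambda^2)}$. Combining these bounds,
$$\nu_q\big(|\chi(X)|\le3\lambda\text{ for all }X\in\mathcal P\big)\le\lambda^{O_K(1)}\prod_{X\in\mathcal P}2^{-\max\{\lambda/2,\ \lambda-D_X/2\}}.\tag{6}$$
The terms $e^{-\Omega(\lambda^2)}$ have been absorbed, since the product is at least $N^{-2^s}$.

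Let $V$ be the part of $\mathcal T(\chi)$ down to depth $s$. By eq. 3, each value of $V$ has probability at most $N^2$ times the bound in eq. 6, with $\mathcal P$ its set of depth-$s$ nodes. Taking logarithms and expectations, and using convexity of the maximum, we obtain
$$H(V)\ge2^s\max\{\lambda/2,\ \lambda-\iota_s/2\}-2\lambda-O_K(\log\lambda).$$
On the other hand, the split of a node is determined by the node and either child. The chain rule, together with the fact that conditioning does not increase entropy, gives $H(V)\le\sum_{h<s}2^h\eta_h$. This proves eq. 5.

#### Many splits require many fields

Let $(Y_1,Y_2,Y_3)$ be a random ordered partition of $[N]$, with marginal laws $q_1,q_2,q_3$. Fact 2 with $f_i=q_i^{1/p}$ shows that $\prod_iq_i(Y_i)^{1/p}$ sums to at most $1$ over all ordered partitions. Gibbs' inequality then gives
$$p\,H(Y_1,Y_2,Y_3)\le H(Y_1)+H(Y_2)+H(Y_3).$$

Fix $s\le h<t$ and write $a_h=H(X_h\mid X_s)$. Conditionally on $X_s$, apply the last inequality to the partition $(X_{h+1},\ X_h\setminus X_{h+1},\ [N]\setminus X_h)$. Its first two parts have the same conditional law, and by the Markov property its conditional entropy is $a_h+\eta_h$. Thus
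$$p\,(a_h+\eta_h)\le a_h+2a_{h+1}.$$
Put $\kappa=3/(3-p)=\frac32\log3>2$. Rearranging gives
$$a_h+\eta_h\ge\kappa\,\eta_h-\tfrac{2\kappa}3(a_{h+1}-a_h).$$
Moreover, $H(X_h)=a_h+I(X_s;X_h)\ge a_h+\iota_s$. So eq. 4 yields
$$\log S\ge\iota_s+\kappa\,\eta_h-\tfrac{2\kappa}3(a_{h+1}-a_h).\tag{7}$$

#### Combining the bounds

Choose $s\in\{K,2K,\ldots,K^2\}$ with $\iota_{s+K}-\iota_s\le3\lambda/K$. Let $\bar\eta$ be the average of $\eta_h$ over $s\le h<s+K$.

Average eq. 5 over the depths $s+1,\ldots,s+K$. By eq. 4, the average of the left-hand sides is at most $\bar\eta+3\lambda/K$. Therefore
$$\bar\eta\ge\max\{\lambda/2,\ \lambda-\iota_s/2\}-O(\lambda/K)-O_K(\log\lambda).$$

Now average eq. 7 over $s\le h<s+K$. Its last term telescopes, and $0\le a_h\le3\lambda$. Hence
$$\log S\ \ge\ (\iota_s+2\bar\eta)+(\kappa-2)\bar\eta-O(\lambda/K)\ \ge\ 2\lambda+(\kappa-2)\frac\lambda2-O(\lambda/K)-O_K(\log\lambda).$$
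The constant in $O(\lambda/K)$ is absolute, and $2+(\kappa-2)/2=\gamma$. Since $K$ is arbitrary, $S\ge N^{\gamma-o(1)}$. ∎
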